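# Kernel Policy Evaluation from Adaptively Collected Data: The Minimax Rate with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation in discounted Markov decision processes on $[0,1]^d$ by minimizing the regularized mean squared Bellman residual over a reproducing kernel Hilbert space (RKHS), given one transition per visited state. Koppel, Warnell, Stump, Stone and Ribeiro state that their method, PKGTD, converges almost surely to the minimizer under independent sampling. We show that its limit is in general a different function, and we give an algorithm for which a stronger theorem holds. It converges almost surely along every ergodic trajectory, with no mixing or smoothness condition. If the dynamics are $s$-Hölder and the states are chosen by an arbitrary history-dependent rule, its RKHS distance to the minimizer for the visited states is $\tilde O(t^{-1/2}+t^{-2s/(2s+d)})$, without knowledge of $s$. For the Gaussian kernel its total memory is polylogarithmic in $t$. Under such sampling, no estimator improves on this rate by more than logarithmic factors, even with unlimited memory.

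## I. Markov Decision Processes

Consider a Markov decision process (MDP) with state space $\mathcal X=[0,1]^d$, discount factor $\gamma\in(0,1)$ and a fixed policy $\pi$. Following $\pi$ for one step from $x$ produces a reward and a successor $(r,y)\sim P(\cdot\mid x)$. The value function $V^\pi$ is the unique bounded solution of
$$V(x)=\mathbb E[r+\gamma V(y)\mid x].\tag{1}$$
Our aim is to minimize the mean squared residual of (1) over an RKHS, using a stream of transitions $(x_t,r_t,y_t)$ and little memory.

**Challenges.** The objective squares a conditional expectation, and one successor per state gives no unbiased estimate of that square [2]. The usual remedy is to learn the conditional expectation with a second function, which we call a critic [3], [4]. An accurate nonparametric critic needs memory polynomial in the inverse accuracy [5]. Moreover, the visited states are rarely independent. They come from a trajectory, often collected by an agent that reacts to earlier rewards.

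**Contributions.** Theorem 1 of Koppel et al. [1] asserts almost sure convergence of PKGTD to the regularized minimizer for independent samples. It gives no rate, and the memory bound in [1] concerns constant step sizes, for which exact convergence is not claimed. PKGTD uses a single number as its critic, and we show that it therefore solves a different problem (Proposition 1). We replace it by an algorithm with the following guarantees.

1. It converges almost surely to the minimizer whenever the visited states obey an ergodic theorem (Theorem 1).
2. Under any history-dependent sampling and any unknown smoothness $s>0$, its error is $\tilde O(t^{-\min\{1/2,\,2s/(2s+d)\}})$ (Theorem 2).
3. This exponent is optimal among all estimators (Theorem 3).
4. For the Gaussian kernel it needs only polylogarithmic memory (Corollary 1), and with vanishing regularization it recovers $V^\pi$ (Corollary 2).

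The main idea is to design a critic whose total contribution to the objective can be sampled accurately, so that the critic itself never has to be stored.

The closest earlier work is by Dai et al. [4]. They treat the same residual with an RKHS critic and independent samples, and bound the objective gap by a $t^{-1/2}$ term plus the critic's approximation error. They also observe that compositional gradient methods address an unconditional inner expectation, which is the issue behind Proposition 1. Parametric critics with independent samples are analyzed in [6], [7], batch estimation from a $\beta$-mixing path in [3], and slowly varying dynamics in [8]. Kernel TD and LSTD [9]–[11] solve projected or regularized fixed-point equations using on-policy independent or mixing data. To our knowledge, neither the minimax rate under adaptive sampling nor its attainability with polylogarithmic memory was known.

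With independent data and a regular design, quadratic regression functionals can be estimated at rate $t^{-1/2}$ once $s>d/4$ [12]. In our problem, adaptive sampling puts this threshold at $d/2$. A related cost of adaptive covariates, for pointwise regression, is proved in [13].

Our construction borrows regression learners that may abstain [14], [15], dyadic time intervals [16], chained online predictors [17], multilevel Monte Carlo [18] and a metric median [19]. The new step is to combine them so that every space–time box carries only a small share of the estimate.

## II. Policy Evaluation

Let $\mathcal H$ be the RKHS of a kernel $\kappa$ and write $\kappa_x=\kappa(x,\cdot)$. For a probability measure $\mu$ and $\lambda>0$, the target in [1] is
$$V^*_\mu=\arg\min_{V\in\mathcal H}\ \frac12\int\big(\mathbb E[r+\gamma V(y)-V(x)\mid x]\big)^2\mu(dx)+\frac\lambda2\|V\|^2.\tag{2}$$
A general stream has no sampling distribution, so we also use $\mu_t=t^{-1}\sum_{i\le t}\delta_{x_i}$. The inner expectation defining $V^*_{\mu_t}$ is still taken under the true, unknown dynamics.

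Set $\psi=\kappa_x-\gamma\kappa_y$, $\xi=(\psi,r)\in\mathcal H\oplus\mathbb R$, and $m(x)=\mathbb E[\xi\mid x]$. Define
$$Q_\mu=\int m(x)\otimes m(x)\,\mu(dx)=\begin{pmatrix}A_\mu&b_\mu\\ b_\mu^{*}&c_\mu\end{pmatrix}.$$
The reproducing property gives $V^*_\mu=(A_\mu+\lambda)^{-1}b_\mu$. It therefore suffices to estimate $Q_\mu$.

PKGTD instead starts from $V=0$, $z=0$ and iterates
$$z_{t+1}=(1-\beta_t)z_t+\beta_t\big(r_t-\langle\psi_t,V_t\rangle\big),\qquad V_{t+1}=\mathcal P_t\big[(1-\alpha_t\lambda)V_t+\alpha_tz_{t+1}\psi_t\big].\tag{3}$$
Here $\mathcal P_t$ is an orthogonal projection that moves its argument by at most $\alpha_t^2$. The step sizes satisfy $\beta_t\in(0,1)$, $\sum\alpha_t=\sum\beta_t=\infty$ and $\sum(\alpha_t^2+\beta_t^2+\alpha_t^2/\beta_t)<\infty$.

**Proposition 1.** *Suppose the transitions are i.i.d. and the kernel, rewards and iterates are bounded. Then (3) converges almost surely to*
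$$V^\dagger=\frac{(\mathbb Er)\,\mathbb E\psi}{\lambda+\|\mathbb E\psi\|^2}.$$
*There is an instance with a Gaussian kernel and $V^\pi\in\mathcal H$ in which $V^\dagger=0\ne V^*_\mu$.*

The proof is in Appendix F. The Lipschitz condition in [1, Assumption 3] compares the mean temporal differences of two value functions. At a common state it holds in our instance. The proof of [1, Lemma 1(iii)], however, applies it at two different states. Read that way, the condition forces the mean temporal difference to be constant in the state.

## III. Multiscale Critics

Let $\zeta_t=\xi_t-m(x_t)$ and $\Phi(g,\xi)=g\otimes\xi+\xi\otimes g-g\otimes g$. A prediction $g_t$ of $m(x_t)$ with error $e_t=m(x_t)-g_t$ satisfies
$$\Phi(g_t,\xi_t)=m(x_t)\otimes m(x_t)-e_t\otimes e_t+(g_t\otimes\zeta_t+\zeta_t\otimes g_t).\tag{4}$$
This is an operator form of the dual representation in [3], [4]. If $g_t$ is chosen before $\xi_t$ is observed, the last term is a martingale difference.

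**Kernel Parameterization.** Divide the stream into epochs of lengths $n=4,8,16,\dots$, and put $\Lambda=\ln n$. Fix nested finite dictionaries $\mathbf D_n\subset\mathcal X$ of sizes $M_n$, such that every $\kappa_x$ is within $\eta_n$ of $\mathcal H_n=\operatorname{span}\{\kappa_u:u\in\mathbf D_n\}$.

During an epoch we project $\xi_t$ onto $\mathcal H_n\oplus\mathbb R$. When discussing one epoch, we count time from its start and let $\xi_t,m,\zeta_t$ denote the projected quantities. Operators are then matrices of order $M_n+1$. We use the Frobenius (Hilbert–Schmidt) norm $\|\cdot\|_F$ and the Hilbert norm
$$\|X\|_\circ^2=\|X\|_F^2+(\operatorname{tr}X)^2.$$

**Local Learners.** Level $j$ partitions $\mathcal X$ into $K_j=2^{jd}$ dyadic cubes. Let $C_j(x)$ be the cube containing $x$. Scale $i$ partitions the epoch into consecutive intervals of length $2^i\le n$. Let $I_i(t)$ be the interval containing $t$.

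Call a depth $q$ *admissible* if $\sqrt n\le K_q\le n$. For such a depth put
$$k_j=(n/K_q)^{j/q},\qquad \varepsilon_j=\Lambda/\sqrt{k_j},\qquad 0\le j\le q.$$
Admissibility gives
$$1\le k_j/k_{j-1}\le2^d,\qquad nK_j/k_j\le K_q^2.\tag{5}$$

For a cube $C$, let $\varphi_C(x)\in\mathbb R^p$ list the monomials of degree less than $d/2$ in the coordinates that rescale $C$ to the unit cube. Divide them by $\sqrt p$, so that $\|\varphi_C\|\le1$ on $C$.

A *box* is a pair $(C,I)$, where $C$ has level $1\le j\le q$ and $I$ is a dyadic interval. Its learner starts at the beginning of $I$ with $\Gamma=\mathrm{Id}$ and $B=0$. At each $t\in I$ with $x_t\in C$, it computes $\varphi=\varphi_C(x_t)$ and acts as follows.

- If $\varphi^\top\Gamma^{-1}\varphi\le1/k_j$, it is *confident*. It predicts $B\Gamma^{-1}\varphi$ and makes no update.
- Otherwise it *accepts* the sample, adding $\varphi\varphi^\top$ to $\Gamma$ and $\xi_t\varphi^\top$ to $B$.

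**The Critic.** Let $i_j(t)$ be the least scale $i$ at which all the learners $(C_l(x_t),I_i(t))$, $1\le l\le j$, are confident at time $t$. Put $i_j(t)=\infty$ if there is no such scale. Note that $i_j(t)$ is nondecreasing in $j$.

Set $g_t^0=0$. If $i_j(t)=\infty$, set $g_t^j=g_t^{j-1}$. Otherwise we say that $t$ is *charged* to the box $(C_j(x_t),I_{i_j(t)}(t))$. In that case $g_t^j$ is the prediction of this box, projected onto the ball of radius $2\varepsilon_{j-1}$ around $g_t^{j-1}$.

The critic of depth $q$ is $g_t=g_t^q$. It satisfies
$$\Phi(g_t,\xi_t)=\sum_{j=1}^q\Delta_t^j,\qquad \Delta_t^j=\Phi(g_t^j,\xi_t)-\Phi(g_t^{j-1},\xi_t).\tag{6}$$

### A. Sparse Sampling of the Critic

The critic has polynomially many learners, but we run only a few. For each level $j$ and dyadic interval $I$, independently draw one uniform cube $C$ of level $j$ when $I$ begins. During $I$, run the learners $(C',I')$ with $C'\supseteq C$ and $I'\subseteq I$. Only $O(\Lambda^2)$ of them are active at once.

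These learners determine whether $t$ is charged to $(C,I)$. When it is, they also determine $g_t^1,\dots,g_t^j$, since $i_l(t)\le i_j(t)$ for $l\le j$. We then add $K_j\Delta_t^j$ to an accumulator shared by all $(j,I)$. Call this whole procedure one *copy*.

We also keep a small *histogram critic*, indexed by $q=0$. It uses the finest level with at most $\Lambda$ cubes. Its prediction $g_t$ is the average of the epoch's earlier $\xi_i$ in the cube of $x_t$, or zero if there are none.

> **Algorithm 1: Kernel residual minimization with sampled critics.** After each transition:
>
> 1. For each admissible $q$, update $\lceil48\Lambda\rceil$ independent copies. Among their accumulators, let $\hat S_q$ be the center of a smallest $\|\cdot\|_\circ$-ball containing more than half of them.
> 2. Update the epoch's exact sum $\hat S_0=\sum_i\Phi(g_i,\xi_i)$ for the histogram critic.
> 3. Put $\tau_0=\Lambda^5\sqrt n$ and $\tau_q=\Lambda^5K_q$ for $q\ge1$. Choose $\hat q$ maximizing $\operatorname{tr}\hat S_q-2\tau_q$. Let $\hat S$ be the projection of $\hat S_{\hat q}$ onto $\{\|X\|_F\le9n\}$.
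> 4. Add $\hat S$ to the final values from earlier epochs and divide by the total time $t$. Call the result $\hat Q_t$, with blocks $\hat A_t$ and $\hat b_t$.
> 5. Output $V_t=((\hat A_t)_++\lambda)^{-1}\hat b_t$, where $(\cdot)_+$ sets negative eigenvalues to zero.

## IV. Convergence Analysis

The analysis uses only martingale inequalities and counting arguments valid for every sequence of states. This is why no mixing condition appears.

### A. Technical Assumptions and Definitions

**Assumption 1.** The kernel is continuous, $\kappa(x,x)\le1$, and $|r|\le1$. In particular $\|\xi\|\le3$.

**Assumption 2.** There is a filtration such that $x_t$ is $\mathcal F_{t-1}$-measurable and $(r_t,y_t)$ is $\mathcal F_t$-measurable, with conditional law $P(\cdot\mid x_t)$ given $\mathcal F_{t-1}$. The algorithm's random draws are independent of the stream.

**Assumption 3.** The map $m$ is $s$-Hölder with constant $L$. That is, with $\ell=\lceil s\rceil-1$, its partial derivatives of orders $0,\dots,\ell$ have norm at most $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

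Assumption 2 covers independent samples, a single trajectory $x_{t+1}=y_t$, and arbitrary restarts. If $x$ denotes a state–action pair, it covers off-policy evaluation under any history-dependent behavior policy.

We call the stream *$\mu$-ergodic* if $\int f\,d\mu_t\to\int f\,d\mu$ almost surely for each bounded measurable $f$. Examples are i.i.d. states, stationary ergodic sequences and positive Harris recurrent chains. Dictionaries with $\eta_n\to0$ always exist, by compactness.

**Theorem 1.** *Under Assumptions 1 and 2, with $\eta_n\to0$, Algorithm 1 has the following properties.*

*(i) If the stream is $\mu$-ergodic, then $\|V_t-V_\mu^*\|\to0$ almost surely.*

*(ii) If $m$ is continuous, then $\|V_t-V^*_{\mu_t}\|\to0$ almost surely for every stream.*

Part (i) is the conclusion sought in [1], extended beyond independent sampling. The next result makes it quantitative. Let $\bar\eta_t$ be the average of the dictionary accuracies in force at times $1,\dots,t$, and put
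$$a=\min\Big\{\frac12,\ \frac{2s}{2s+d}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3 there is $C=C(d,s,L)$ such that, for each $t\ge2$, with probability at least $1-t^{-2}$ and simultaneously for all $\lambda>0$,*
$$\|V_t-V^*_{\mu_t}\|\le C(\lambda^{-1}+\lambda^{-3/2})\big(t^{-a}\ln^5t+\bar\eta_t\big).\tag{7}$$
*In particular, almost surely (7) holds for all large $t$.*

Both theorems are proved in Appendix C. The algorithm uses neither $s$ nor $L$. The proof also gives (7) for any $V_\mu^*$ after adding $\|Q_{\mu_t}-Q_\mu\|_F$ to the last factor. For i.i.d. states with law $\mu$, this term has mean $O(t^{-1/2})$.

**Theorem 3.** *Fix $d,s,\gamma,\lambda$ and a kernel satisfying Assumption 1. Suppose $x\mapsto\kappa_x$ is nonconstant and $s$-Hölder with constant $L_\kappa$, and let $L\ge L_\kappa+2$. There is $c>0$ such that, for all large $n$, some deterministic rule for choosing $x_t$ from past observations has the following property. For every estimator $\hat V$ based on $n$ transitions, some MDP satisfying Assumptions 1 and 3 has*
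$$\mathbb P\big(\|\hat V-V^*_{\mu_n}\|\ge c\,n^{-a}\big)\ge1/3.$$

The estimator may know the rule and store all the data. The proof is in Appendix D. The next corollary shows that, for the Gaussian kernel, such storage gains at most logarithmic factors.

**Corollary 1.** *In the epoch of length $n$, the model order of $V_t$ is at most $M_n$, and Algorithm 1 stores $O(M_n\Lambda^6+M_n^2\Lambda^2)$ real numbers. For a Gaussian kernel one can take $\eta_n=1/n$ and $M_n=O(\Lambda^d)$. Then $\bar\eta_t=O(t^{-1}\ln t)$ and the total memory is polylogarithmic in $t$.*

**Corollary 2.** *Use these Gaussian dictionaries and $\lambda=1/\ln t$ at time $t\ge2$. Suppose Assumptions 1–3 hold, $V^\pi\in\mathcal H$, and the stream is $\mu$-ergodic for some $\mu$ of full support. Then $\|V_t-V^\pi\|\to0$ almost surely.*

The corollaries are proved in Appendix E.

**Remark 1 (Scope).** Optimality is over adaptive sampling rules and holds up to the factor $\ln^5t$. For $s<d/2$ we do not claim it within the smaller classes of independent samples or uncontrolled trajectories.

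**Remark 2 (Randomized policies).** The objective in [1] conditions on the action as well as the state, which agrees with (2) for deterministic policies. For randomized policies, Theorems 1 and 2 cover that objective if one partitions the state–action cube and lets $d$ be its dimension. The proofs are unchanged.

## V. Conclusion

The kernel Bellman residual can be minimized from a single adaptively collected stream. For Gaussian kernels, polylogarithmic memory attains the minimax rate up to logarithms, because the critic's contribution can be sampled without storing the critic. We have not optimized the logarithmic factors or tested the method numerically. Data collection that depends on the algorithm's own random output is not covered.

## Appendix

### A. Kernel Parameterization

Projection changes $m(x)$ by at most $2\eta_n$, so it changes $m(x)\otimes m(x)$ by at most $12\eta_n$ in $\|\cdot\|_F$. It preserves the bound $\|\xi\|\le3$ and Assumption 3.

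Comparing the objective in (2) with its value at zero gives $\|V_\mu^*\|\le\lambda^{-1/2}$. Also,
$$V_t-V_\mu^*=((\hat A_t)_++\lambda)^{-1}\big[\hat b_t-b_\mu+(A_\mu-(\hat A_t)_+)V_\mu^*\big].$$
Taking the positive part is the Frobenius projection onto a convex cone containing $A_\mu$. Hence, for every $\mu$,
$$\|V_t-V_\mu^*\|\le(\lambda^{-1}+\lambda^{-3/2})\|\hat Q_t-Q_\mu\|_F.\tag{8}$$

### B. Auxiliary Results and Technical Lemmas

We work within one epoch. Constants in $\lesssim$ depend only on $d$. We use $\|u\otimes v\|_\circ\le\sqrt2\|u\|\|v\|$ without comment. Acceptance, charging and all predictions at time $t$ are $\mathcal F_{t-1}$-measurable, and do not depend on the algorithm's random draws.

**Lemma 1.** *Let $X_t$ be martingale differences in a separable Hilbert space with $\|X_t\|\le b$. Let $T$ be a set of times with $\{t\in T\}\in\mathcal F_{t-1}$. With probability at least $1-2n^{-8}$, for all $t\le n$,*
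$$\Big\|\sum_{i\in T,\,i\le t}X_i\Big\|\le b\sqrt{18\Lambda\,|T\cap[1,t]|}.$$

*Proof.* By optional skipping, the selected terms, padded with zeros, are martingale differences. Pinelis's inequality [20, Theorem 3.5] says that the norm of a sum of $N$ such terms exceeds $u$ with probability at most $2e^{-u^2/(2Nb^2)}$. Take a union bound over $N\le n$. ∎

Part (ii) of the next lemma is a vector-valued form of the self-normalized bound in [21].

**Lemma 2.** *Consider a learner of level $j$.*

*(i) It accepts at most $2pk_j\ln(1+n)$ samples.*

*(ii) Let $Z=\sum\zeta_i\varphi_i^\top$, summed over the samples accepted so far. With probability at least $1-n^{-8}$, at all times $\Psi:=\|Z\Gamma^{-1/2}\|_F^2\lesssim\Lambda$.*

*Proof.* An acceptance multiplies $\det\Gamma$ by $1+w$, where $w=\varphi^\top\Gamma^{-1}\varphi>1/k_j$. Since $\det\Gamma\le(1+n)^p$ and $\ln(1+1/k_j)\ge1/(2k_j)$, part (i) follows.

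For (ii), put $v=Z\Gamma^{-1}\varphi/(1+w)$, using the values before the update. By the Sherman–Morrison formula, an acceptance changes $\Psi$ by
$$-(1+w)\|v\|^2+2\langle\zeta,v\rangle+\frac{w\|\zeta\|^2}{1+w}\le-\|v\|^2+2\langle\zeta,v\rangle+36\ln(1+w).$$
Since $|\langle\xi,v\rangle|\le3\|v\|$, Hoeffding's lemma bounds the conditional mean of $e^{\langle\zeta,v\rangle/9}$ by $e^{\|v\|^2/18}$. Thus $\exp\{(\Psi-36\ln\det\Gamma)/18\}$ is a nonnegative supermartingale starting at 1. The probability that it ever exceeds $n^8$ is at most $n^{-8}$. ∎

**Lemma 3.** *At most $O(k_j\Lambda^2)$ times are charged to any box $(C,I)$ of level $j$.*

*Proof.* This is clear if $|I|=1$. Otherwise let $t$ be charged to $(C,I)$, and let $I'$ be the half of $I$ containing $t$. By minimality of $i_j(t)$, some learner $(C',I')$ with $C'\supseteq C$ accepts sample $t$. There are $2j\lesssim\Lambda$ such learners over the two halves. Each accepts $O(k_j\Lambda)$ samples, by Lemma 2(i) and (5). ∎

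For $t\le n$, write
$$S=\sum_{i\le t}m(x_i)\otimes m(x_i),\qquad R_q=\sum_{i\le t}\|e_i\|^2,$$
where $e_i$ is the error of critic $q$.

**Proposition 2.** *For $n\ge n_0(d)$ there is an event $\mathcal E_n$ of probability at least $1-n^{-4}$ on which, for all $t\le n$,*
$$\|\hat S-S\|_F\le9\min_q(R_q/2+\tau_q).$$
*The minimum is over $q=0$ and the admissible depths. No smoothness is required.*

*Proof.* Put $h_i^j=g_i^j-g_i^{j-1}$. We require on $\mathcal E_n$ that Lemma 2(ii) hold for every learner, and that Lemma 1 hold for the following sums:

- $h_i^j\otimes\zeta_i+\zeta_i\otimes h_i^j$ over the times charged to each box, for each depth;
- $g_i\otimes\zeta_i+\zeta_i\otimes g_i$ over all times, for each critic;
- $\zeta_i$ over the visits to each histogram cube.

There are $O(n^2\Lambda)$ conditions, with total failure probability $O(n^{-6}\Lambda)$. Step 2 adds one more requirement.

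*Step 1: box sums.* Fix an admissible $q$ and a time $t$. For a box of level $j$, let $T$ be its charged times up to $t$, and put $Y_{C,I}=\sum_{i\in T}\Delta_i^j$. Expanding (6) gives
$$\Delta_i^j=h_i^j\otimes(\zeta_i+u_i)+(\zeta_i+u_i)\otimes h_i^j,\qquad u_i=m(x_i)-\tfrac12(g_i^j+g_i^{j-1}).$$
The projections in the definition of the critic, together with (5), give
$$\|h_i^j\|\lesssim\varepsilon_j,\qquad \|u_i\|\le\|e_i\|+\sum_{l=j}^q2\varepsilon_{l-1}\lesssim\|e_i\|+\Lambda\varepsilon_j.$$
By Lemma 1 and Cauchy–Schwarz,
$$\|Y_{C,I}\|_\circ^2\lesssim\Lambda\varepsilon_j^2|T|+\varepsilon_j^2|T|\sum_{i\in T}\big(\|e_i\|^2+\Lambda^2\varepsilon_j^2\big).$$
Lemma 3 gives $\varepsilon_j^2|T|\lesssim\Lambda^4$. Each time is charged to at most one box per level, so
$$\sum_{(C,I)\text{ of level }j}\|Y_{C,I}\|_\circ^2\lesssim\Lambda^4R_q+\Lambda^8n/k_j.\tag{9}$$

*Step 2: sampling.* Condition on the stream. One copy equals $\sum_{j,I}K_jY_{C_{j,I},I}$, with independent uniform cubes $C_{j,I}$. Since $\Delta_i^j=0$ when $i$ is not charged at level $j$, its mean is $F=\sum_{i\le t}\Phi(g_i,\xi_i)$ by (6). By (9) and (5), its variance in $\|\cdot\|_\circ$ satisfies
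$$\sigma^2\le\sum_jK_j\sum_{C,I}\|Y_{C,I}\|_\circ^2\lesssim\Lambda^4K_qR_q+\Lambda^9K_q^2.\tag{10}$$

Each copy lies within $2\sigma$ of $F$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so except with probability $n^{-6}$. We require this on $\mathcal E_n$ for all $q$ and $t$. The total failure probability is then at most $n^{-4}$ for large $n$.

The ball chosen in line 1 of Algorithm 1 has radius at most $4\sigma$ and contains one of these good copies. Hence $\|\hat S_q-F\|_\circ\le6\sigma$.

Since $\|g_i\|\lesssim\Lambda^2$, the martingale terms in (4) sum to $O(\Lambda^{5/2}\sqrt n)$. By (10) and Young's inequality, $6\sigma\le R_q/2+O(\Lambda^{9/2}K_q)$. As $K_q\ge\sqrt n$, we obtain for large $n$
$$\hat S_q=S-\sum_{i\le t}e_i\otimes e_i+N_q,\qquad \|N_q\|_\circ\le U_q:=R_q/2+\tau_q.\tag{11}$$
This also holds for $q=0$, where $N_0$ is just the martingale sum in (4).

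*Step 3: selection.* Taking traces in (11) gives, for every $q$,
$$\operatorname{tr}S-3U_q\le\operatorname{tr}\hat S_q-2\tau_q\le\operatorname{tr}S-U_q.$$
Therefore $U_{\hat q}\le3U_q$. By (11),
$$\|\hat S_{\hat q}-S\|_F\le R_{\hat q}+U_{\hat q}\le3U_{\hat q}\le9U_q.$$
The final projection cannot increase this error, because $\|S\|_F\le9n$. ∎

**Lemma 4.** *On $\mathcal E_n$, the following hold for all $t\le n$.*

*(i) If $u$ is constant on each histogram cube, then $R_0\lesssim\sum_{i\le t}\|m(x_i)-u(x_i)\|^2+\Lambda^3$.*

*(ii) Suppose Assumption 3 holds with $s\le d/2$. Let $q$ be the least integer with $K_q\ge n^{d/(2s+d)}$. For $n\ge n_0(d,s,L)$, this depth is admissible and $R_q\lesssim\Lambda^3K_q$.*

*Proof.* (i) Number the visits to one cube, and let $v_l$ be the value of $m-u$ at visit $l$. The first error has norm at most 3. The error at visit $l+1$ is
$$v_{l+1}-\frac1l\sum_{i\le l}v_i-\frac1l\sum_{i\le l}\zeta_i.$$
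By Hardy's inequality, the squared norms of the middle terms sum to at most $4\sum_l\|v_l\|^2$. The last term has squared norm $O(\Lambda/l)$ by Lemma 1. Sum over $l$ and over the at most $\Lambda$ cubes.

(ii) We have $\sqrt n\le K_q\le2^dn^{d/(2s+d)}\le n$ for large $n$. Moreover $n/K_q\le4^{qs}$, so $2^{-js}\le k_j^{-1/2}$.

On a cube of level $j$, Taylor's theorem gives $m=W\varphi+\rho$, with $\|W\|_{\rm op}\lesssim L$ and $\|\rho\|\lesssim L2^{-js}$. The prediction error of a learner is
$$B\Gamma^{-1}\varphi-m(x)=-W\Gamma^{-1}\varphi+\sum_i\rho(x_i)\varphi_i^\top\Gamma^{-1}\varphi+Z\Gamma^{-1}\varphi-\rho(x),$$
where the sum is over its $N$ accepted samples. If the learner is confident, then
$$\|\Gamma^{-1}\varphi\|\le k_j^{-1/2},\qquad \sum_i|\varphi_i^\top\Gamma^{-1}\varphi|\le\sqrt{N/k_j},\qquad \|Z\Gamma^{-1}\varphi\|\le\sqrt{\Psi/k_j}.$$
By Lemma 2 its error is $O((1+L)\sqrt{\Lambda/k_j})$, which is at most $\varepsilon_j$ for large $n$.

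Also $\|m\|\le3\le\varepsilon_0$. By induction on $j$, whenever $i_j(t)<\infty$ the projection defining $g_t^j$ is inactive and $\|g_t^j-m(x_t)\|\le\varepsilon_j$.

Thus the critic's error is at most $\varepsilon_q$ if $i_q(t)<\infty$. If $j$ is the first level with $i_j(t)=\infty$, the error is at most $\varepsilon_{j-1}$. In that case a learner of level $l\le j$ whose interval is the whole epoch accepts sample $t$. By Lemma 2(i), this happens $O(\sum_{l\le j}K_lk_l\Lambda)=O(K_jk_j\Lambda)$ times. Consequently
$$R_q\lesssim n\varepsilon_q^2+\sum_{j=1}^qK_jk_j\Lambda\,\varepsilon_{j-1}^2\lesssim\Lambda^3K_q.\qquad∎$$

### C. Proofs of Theorems 1 and 2

We return to global time and unprojected $m$.

*Theorem 1.* By Borel–Cantelli, almost surely $\mathcal E_n$ holds in all large epochs. Let $u$ be any $\mathcal H\oplus\mathbb R$-valued dyadic step function. In all large epochs its projection is constant on histogram cubes.

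Sum Proposition 2 with $q=0$ over the epochs, including the current partial one, and apply Lemma 4(i). The terms $\tau_0$ and $\Lambda^3$ sum to $o(t)$, as do the dictionary errors. Hence
$$\limsup_t\|\hat Q_t-Q_{\mu_t}\|_F\lesssim\limsup_t\int\|m-u\|^2d\mu_t.\tag{12}$$
If $m$ is continuous, it is a uniform limit of dyadic step functions. Then (12) and (8) prove (ii).

For (i), choose a sequence of dyadic step functions converging to $m$ in $L^2(\mu)$. By ergodicity, (12) gives $\|\hat Q_t-Q_{\mu_t}\|_F\to0$ almost surely. Approximating $m\otimes m$ in $L^1(\mu)$ by simple functions likewise gives $\|Q_{\mu_t}-Q_\mu\|_F\to0$. Apply (8). ∎

*Theorem 2.* If $s>d/2$, replace $s$ by $d/2$, changing $L$ by a factor that depends only on $d$. Then $1-a=d/(2s+d)\ge1/2$.

An epoch always has $\|\hat S-S\|_F\le18n$. Thus the epochs with $n\le\max\{n_0,2\sqrt t\}$ contribute $O(\sqrt t)$ in total.

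The events $\mathcal E_n$ for the remaining epochs hold together with probability at least $1-t^{-2}$. By Proposition 2 and Lemma 4(ii), each of these epochs contributes $O(\Lambda^5n^{1-a})$. Their lengths double and are at most $t+3$, so
$$\|\hat Q_t-Q_{\mu_t}\|_F\le Ct^{-a}\ln^5t+12\bar\eta_t.$$
This event does not involve $\lambda$. Apply (8), and then Borel–Cantelli for the final claim. ∎

### D. Proof of Theorem 3

Choose $y_+,y_-$ with $\kappa_{y_+}\ne\kappa_{y_-}$, and put $u_\pm=(\kappa_{y_+}\pm\kappa_{y_-})/2$. Let $f$ be a real $s$-Hölder function with constant at most $1/2$. At state $x$, draw a sign $\sigma$ with mean $f(x)$, and set $r=\sigma$ and $y=y_\sigma$. Then
$$m(x)=\big(\kappa_x-\gamma u_+-\gamma f(x)u_-,\ f(x)\big)$$
satisfies Assumption 3, and
$$b_{\mu_n}=\frac1n\sum_{t\le n}f(x_t)\big(\kappa_{x_t}-\gamma u_+-\gamma f(x_t)u_-\big),\qquad \|V^*_{\mu_n}\|\ge\frac{\|b_{\mu_n}\|}{\lambda+4}.\tag{13}$$
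For $f=0$ the target is zero.

*Case $s\ge d/2$.* Always sample one of $y_\pm$ at which $\kappa_x\ne\gamma u_+$. Compare $f=0$ with $f=1/(2\sqrt n)$. By (13), the targets differ by at least a constant times $n^{-1/2}$ for large $n$. The $\chi^2$-divergence between the data laws is at most $e^{1/4}-1$, so their total variation distance is below $1/3$. The two probabilities of erring by at least half the separation therefore sum to at least $2/3$.

*Case $s<d/2$.* We construct a prior and a sampling rule under which the data have exactly the same law as for $f=0$.

Divide $\mathcal X$ into $K=w^d$ equal cubes, with $w=\lceil n^{1/(2s+d)}\rceil$. Let $\chi$ be smooth, take values in $[0,1]$, have compact support in $(0,1)^d$, and equal 1 on $[1/4,3/4]^d$. The map
$$\phi(z)=\chi(z)(\cos4\pi z_1,\ \sin4\pi z_1)$$
takes every value on the unit circle. On the cube $C$ with lower corner $x_C$, set
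$$f(x)=\epsilon\,\theta_C\cdot\phi(w(x-x_C)),\qquad\epsilon=c_0w^{-s},$$
where the $\theta_C$ are independent and uniform on $\{-1,1\}^2$. For small $c_0=c_0(d,s)$, every such $f$ has Hölder constant at most $1/2$. We also take $c_0^2\le1/20$, so that $k=\lceil n/K\rceil$ satisfies $k\epsilon^2\le1/10$.

Visit the cubes cyclically. At a visit to $C$, compute the posterior mean of $\theta_C$, which depends only on the earlier signs in $C$. Choose $x_t\in C$ so that $v_t=\phi(w(x_t-x_C))$ is a unit vector orthogonal to that mean, breaking ties by a fixed rule.

Under the prior mixture,
$$\mathbb E[f(x_t)\mid\sigma_1,\dots,\sigma_{t-1}]=0.\tag{14}$$
The signs are therefore independent and fair, as they are when the same rule is run with $f=0$. All observations are fixed functions of the signs, so the two data laws coincide.

It remains to separate the targets. By (14), the posterior density of $\theta_C$ relative to its prior is
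$$\mathcal L(\theta)=\prod_i(1+\sigma_i\epsilon\,\theta\cdot v_i),$$
with the product over earlier visits to $C$ and normalizing constant 1. As the signs are fair, for each fixed $\theta$ we have $\mathbb E\mathcal L(\theta)=1$ and $\mathbb E\mathcal L(\theta)^2\le(1+2\epsilon^2)^k\le e^{1/5}$. Thus $\mathbb E|\mathcal L(\theta)-1|\le1/2$.

Let $\omega_t$ be the posterior mean of $\theta_{C,1}\theta_{C,2}$. It is the prior average of $\theta_1\theta_2(\mathcal L(\theta)-1)$, so $\mathbb E|\omega_t|\le1/2$. It follows that
$$\mathbb Ef(x_t)^2=\epsilon^2\,\mathbb E[1+2v_{t,1}v_{t,2}\omega_t]\ge\epsilon^2/2.$$
By (14), the terms of (13) that are linear in $f$ have mean zero. Hence $\|\mathbb Eb_{\mu_n}\|\ge\gamma\|u_-\|\epsilon^2/2$.

The cubes contribute independently to $b_{\mu_n}$, each with norm at most $3k\epsilon/n$. Since $K\le n$ for large $n$,
$$\mathbb E\|b_{\mu_n}-\mathbb Eb_{\mu_n}\|^2=O(\epsilon^2/K)=o(\epsilon^4),$$
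where we used $K\epsilon^2=c_0^2w^{d-2s}\to\infty$. By (13), with mixture probability $1-o(1)$,
$$\|V^*_{\mu_n}\|\ge2\delta,\qquad\delta:=\frac{\gamma\|u_-\|\epsilon^2}{8(\lambda+4)}\asymp n^{-2s/(2s+d)}.$$

The event $\{\|\hat V\|\ge\delta\}$ has the same probability $p_0$ under both laws. An error of at least $\delta$ thus has probability $p_0$ for $f=0$, and at least $1-p_0-o(1)$ under the mixture. One of these exceeds $1/3$ for large $n$. In the second case, some member of the mixture has the required error probability. ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* The output lies in $\mathcal H_n$. There are $O(\Lambda)$ depths, $O(\Lambda)$ copies per depth, $O(\Lambda^2)$ active pairs $(j,I)$ per copy, and $O(\Lambda^2)$ active learners per pair. Each learner stores $O(M_n)$ numbers. Apart from the histogram, the remaining state consists of $O(\Lambda^2)$ matrices of order $M_n+1$.

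The Gaussian kernel of bandwidth $h$ has the feature map
$$x\mapsto\Big(e^{-\|x\|^2/(2h^2)}\frac{x^\alpha}{h^{|\alpha|}\sqrt{\alpha!}}\Big)_{\alpha\in\mathbb N^d}.$$
Its coordinates with $|\alpha|\ge l$ have total norm at most $\delta_l=((d/h^2)^l/l!)^{1/2}$. The truncated feature vectors span a space of dimension $N\le l^d$.

Choose $N$ states whose truncated vectors span a parallelepiped of maximal volume. By Cramer's rule, every truncated vector is a combination of these with coefficients in $[-1,1]$. The chosen states therefore form a dictionary of accuracy $(N+1)\delta_l$.

Thus $O(2^{id})$ states suffice for accuracy $e^{-2^i}$. Let $\mathbf D_n$ be the union of these dictionaries over $0\le i\le\lceil\log_2\Lambda\rceil$. The unions are nested, have size $O(\Lambda^d)$ and have accuracy $1/n$. Each epoch adds at most 1 to $t\bar\eta_t$. ∎

*Corollary 2.* With $\lambda_t=1/\ln t$, Theorem 2 gives $\|V_t-V^*_{\mu_t}\|\to0$ almost surely. By (1), $b_{\mu_t}=A_{\mu_t}V^\pi$, so
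$$V^*_{\mu_t}-V^\pi=-\lambda_t(A_{\mu_t}+\lambda_t)^{-1}V^\pi.$$
By the spectral theorem, this norm is nondecreasing in the regularizer. Since $A_{\mu_t}\to A_\mu$, its limit superior is at most $\|\lambda(A_\mu+\lambda)^{-1}V^\pi\|$ for every fixed $\lambda>0$. This bound tends to zero with $\lambda$ if $A_\mu$ is injective.

Suppose $A_\mu V=0$. Then $V(x)=\gamma\mathbb E[V(y)\mid x]$ for $\mu$-almost every $x$. Continuity and full support extend this to every $x$. Hence $\|V\|_\infty\le\gamma\|V\|_\infty$, and $V=0$. ∎

### F. Proof of Proposition 1

We use the Robbins–Siegmund theorem [22]: if nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le X_t-a_t+c_t$ and $\sum c_t<\infty$ almost surely, then almost surely $X_t$ converges and $\sum a_t<\infty$. Here $\mathbb E_t$ conditions on the transitions before time $t$.

Put $\bar\psi=\mathbb E\psi$, $h(V)=\mathbb Er-\langle\bar\psi,V\rangle$, $\omega_t=z_t-h(V_t)$ and $\nu_t=\alpha_t^2+\beta_t^2+\alpha_t^2/\beta_t$. Boundedness gives $V_{t+1}-V_t=O(\alpha_t)$ and $z_{t+1}-z_t=O(\beta_t)$.

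By independence, the temporal difference in (3) has conditional mean $h(V_t)$. So $\omega_{t+1}$ is the sum of $(1-\beta_t)\omega_t$, a centered $O(\beta_t)$ term and an $O(\alpha_t)$ term. Young's inequality gives
$$\mathbb E_t\omega_{t+1}^2\le(1-\beta_t)\omega_t^2+O(\nu_t).$$
Hence $\sum\beta_t\omega_t^2<\infty$ almost surely.

Let $W_t=V_t-V^\dagger$. Since $\lambda V^\dagger=h(V^\dagger)\bar\psi$,
$$\mathbb E_t[W_{t+1}-W_t]=-\alpha_t\big(\lambda W_t+\langle\bar\psi,W_t\rangle\bar\psi\big)+\alpha_t\omega_t\bar\psi+O(\nu_t).$$
A second use of Young's inequality gives
$$\mathbb E_t\|W_{t+1}\|^2\le(1-2\lambda\alpha_t)\|W_t\|^2+\beta_t\omega_t^2+O(\nu_t).$$
Thus $\|W_t\|$ converges and $\sum\alpha_t\|W_t\|^2<\infty$. As $\sum\alpha_t=\infty$, the limit is zero.

For the example, take a Gaussian kernel on $[0,1]$, independent uniform $x$ and $y$, and $r(x)=\kappa(x,0)-\kappa(x,1)$. Take $\lambda=6$ and any permitted step sizes with $\alpha_t\le1/6$. Induction in (3) gives $\|V_t\|\le1$ and $|z_t|\le3$, so the boundedness hypothesis holds.

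By symmetry $\mathbb Er=0$. Hence $V^\dagger=0$ and $V^\pi=r\in\mathcal H$. On the other hand, $b_\mu=\mathbb E[r(x)\kappa_x]$ satisfies $\langle b_\mu,r\rangle=\mathbb Er(x)^2>0$. Therefore $V_\mu^*\ne0$. ∎
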